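# Optimal entropic uncertainty relations for Haar-scrambled local observables with quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much entanglement does an observer need in order to predict local measurements made before and after scrambling? We study $L$ measurements $X_1,\dots,X_L$, each with $q$ equally degenerate outcomes, rotated by independent Haar-random unitaries. The numbers $q$ and $L$ stay fixed as the system grows. At any fixed accuracy, the observer's memory $B$ may have as many qubits as the system, less a constant. We prove that one inequality, $\sum_j 2^{H_{\max}(X_j|B)}\ge (L-1)q$, is asymptotically complete: The attainable postmeasurement states are those that obey it after every postselection on $B$. We also find the optimal bound on $\sum_jH(X_j|B)$, namely $\log\frac{q^L(L-1)^{L-1}}{(q-1)L^L}$. A memory of constant size comes arbitrarily close to this bound. For two measurements, we prove a further relation, valid for all dynamics and controlled by the quasiprobabilities behind higher-point out-of-time-ordered correlators. It extends the two-measurement bound to polynomial-size random circuits, and to arbitrarily large memories whose fidelity of recovering the whole system is small.

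---

Can one predict a local observable on both sides of a scrambling evolution? Suppose that Bob prepares a many-body system $A$, entangled with a memory $B$ that he keeps. Alice has two options. She can measure a local observable $V$ immediately, or she can wait while $A$ evolves under a unitary $U$ and then measure a local observable $W$. The second option amounts to measuring $W(t):=U^\dagger WU$. She announces her choice, and Bob tries to infer her outcome. He knows $U$ when he prepares the state.

Yunger Halpern, Bartolotta, and Pollack introduced entropic uncertainty relations for scrambling [1]. Their bounds concern sequences of weak and strong measurements and contain the quasiprobability behind the out-of-time-ordered correlator (OTOC). They set aside the plain pair $V,W(t)$, and they suggested conditioning on a memory as a direction for research. We give the plain pair a memory and ask for the best possible relation.

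For Haar-random $U$, the question has an exact answer. Let $V$ and $W$ each measure two qubits of a long $N$-qubit chain. As Bob's memory grows, his least total uncertainty falls toward $\log(4/3)$ bits. It then stays there until the memory has nearly $N$ qubits. Under Clifford dynamics, which reproduce the average four-point OTOC, two qubits of memory remove all his uncertainty.

Our main result describes all the postmeasurement states that Bob can arrange, for any fixed number of Haar-scrambled measurements (Theorem 1). The description holds asymptotically, for memories whose dimension is a small constant fraction of the system's. From it follows the optimal von Neumann bound (Theorem 2).

Section I reviews earlier work. Section II explains why the answer should contain max entropies, and Sec. III states and analyzes the theorems. Section IV treats general dynamics and larger memories (Theorems 3 and 4). The proofs are in Apps. A–D.

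## I. Background

### A. Uncertainty relations with quantum memory

Logarithms are base 2. Projective measurements $\{\Pi^V_v\}$ and $\{\Pi^W_w\}$ obey the Maassen–Uffink relation [2],

$$H(V)+H(W)\ge-\log\max_{v,w}\|\Pi^V_v\Pi^W_w\|^2. \tag{1}$$

A memory can invalidate Ineq. (1). The standard replacement is [3, 4]

$$H(V|B)+H(W|B)\ge-\log\max_{v,w}\mathrm{Tr}(\Pi^V_v\Pi^W_w)+H(A|B). \tag{2}$$

For $q$-outcome measurements of a $d$-dimensional system, the largest trace is at least $d/q^2$. Inequality (2) is then trivial unless $H(A|B)$ lies within $2\log q$ of its maximum.

Quantum-to-classical extractors provide relations with memory for coarse measurements [5]. In [5], the number of measurements grows with $d$. The review [6] asks for strong relations with memory that involve fewer measurements.

### B. Random and free measurements

Without a memory, a constant number of Haar-random measurements obey strong fidelity relations [7] and entropic relations [8]. The closest work to ours is by Adamczak, Bednorz, Bednorz, and Godlewski [9]. They treat $L$ complete Haar-random bases and bound conditional entropies for states of Schmidt number $m$. The underlying minimum is found sharply for $m=o(\log d)$, and it is bounded below by $[L-1-o(1)]\log(d/m)$ for all $m$. Those results do not transfer to local observables, because coarse-graining can discard $\log(d/q)$ bits per measurement.

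Haar-scrambled observables become *freely independent* in large dimension [10]. Freeness expresses the decay of OTOCs of all orders [11]. It has been applied to random channels, matrix ranges, steering, and incompatibility [12]. Norms of sums of free operators are given by formulas of Akemann and Ostrand [13] and of Lehner [14]. Our Lemma 2 is a dual, entropic form of such a formula.

## II. Intuitive construction of the uncertainty relation

Imagine that all the OTOCs have decayed. Different alternating products of the observables' traceless parts are then orthogonal. These products form words, and we can picture a state as a superposition of words.

The observable $X_j$ acts on the beginning of a word. On the words that do not begin with $X_j$, the outcome of $X_j$ is uniform and independent of the memory. Bob can therefore learn about $X_j$ only by placing weight on words that begin with $X_j$. Each word has only one first letter, so he has one unit of weight to divide among the $L$ observables.

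Hence the $L$ outcomes' infidelities with perfect randomness should sum to at most one. Fidelity with perfect randomness is what the max entropy measures. It remains to show that no further constraint exists, and that the picture survives in finite dimension when a large memory is adapted to $U$.

## III. Formalization of the uncertainty relation

### A. Setup

Fix $q,L\ge2$. The system's dimension $d$ grows through multiples of $q$. "With high probability" means with a probability that tends to one.

A *probe* $X_j$ is a projective measurement $\{\Pi^j_x\}_{x\in\mathbb Z_q}$ whose projectors have rank $d/q$. An example is the measurement of $\sigma^z$ on each of $\log q$ qubits. The probes are *Haar-scrambled* if $\Pi^j_x=U_j^\dagger\Pi_xU_j$, for a fixed probe $\{\Pi_x\}$ and independent Haar unitaries $U_j$. For $L=2$, this model is equivalent to the pair $V,W(t)$ with a Haar-random $U$.

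Memories are finite-dimensional. A state $\rho_{AB}$ has *Schmidt number* at most $m$ if it is a mixture of pure states of Schmidt rank at most $m$. This class includes every $m$-dimensional memory supplemented with classical records.

The state determines the *assemblage*

$$\boldsymbol\rho=(\rho^j_x),\qquad \rho^j_x:=\mathrm{Tr}_A(\Pi^j_x\rho_{AB}).$$

Abstractly, an assemblage is a family of positive semidefinite operators whose sum over $x$ is a state $\rho_B$ independent of $j$. Distances are measured with the norm $\sum_{j,x}\|\rho^j_x\|_1$. Let $\mathcal S_m$ denote the set of assemblages that the probes produce when $\dim B=m$.

Postselecting on the memory *filters* an assemblage:

$$\rho^j_x\mapsto M\rho^j_xM^\dagger/\mathrm{Tr}(M\rho_BM^\dagger).$$

Here $M$ is any operator on $B$ for which the denominator is nonzero, including the identity.

### B. Entropies

Measuring $X_j$ produces $\rho_{X_jB}=\sum_x|x\rangle\langle x|\otimes\rho^j_x$. The conditional von Neumann entropy is $H(X_j|B)=H(X_jB)-H(B)$. With the fidelity $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$, the conditional max entropy satisfies [15]

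$$2^{H_{\max}(X_j|B)}=q\max_{\sigma_B}F\Big(\rho_{X_jB},\frac{\mathbb 1}{q}\otimes\sigma_B\Big)^2=\max_{\{\psi_x\}}\Big\|\sum_x\psi_x\Big\|^2. \tag{3}$$

The last maximum runs over purifications $\psi_x$ of the operators $\rho^j_x$ in a common space. The second equality is Uhlmann's theorem, applied to each $x$.

### C. Optimal uncertainty relations for scrambling

Let $\mathcal F_m$ denote the set of assemblages on $\mathbb C^m$ all of whose filtered versions obey

$$\sum_{j=1}^L2^{H_{\max}(X_j|B)}\ \ge\ (L-1)\,q. \tag{4}$$

**Theorem 1.** *For every $\varepsilon>0$, there is a $\gamma=\gamma(q,L,\varepsilon)>0$ such that Haar-scrambled probes have the following properties with high probability.*

*(i) Every state $\rho_{AB}$ of Schmidt number at most $\gamma d$ produces an assemblage within $\varepsilon$ of $\mathcal F_{\dim B}$.*

*(ii) For every $m$, every element of $\mathcal F_m$ lies within $\varepsilon$ of $\mathcal S_m$.*

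*In particular, $\mathcal S_m$ and $\mathcal F_m$ are within Hausdorff distance $\varepsilon$ for all $m\le\gamma d$ simultaneously.*

**Theorem 2.** *For every $\varepsilon>0$, there are $m_0$ and $\gamma>0$, dependent only on $q,L,\varepsilon$, such that Haar-scrambled probes have the following property with high probability. Whenever $m_0\le m\le\gamma d$, the infimum of $\sum_jH(X_j|B)$ over states of Schmidt number at most $m$ lies within $\varepsilon$ of*

$$C_{q,L}:=\log\frac{q^L(L-1)^{L-1}}{(q-1)\,L^L}. \tag{5}$$

The states may depend on the unitaries. The theorems are proved in Apps. A and B. We first solve the free model by eliminating the branches of a tree. We then transfer the solution to finite dimension, one scale of Schmidt coefficients at a time.

### D. Analysis

**Two probes:** Theorem 2 gives

$$H(V|B)+H(W(t)|B)\ \ge\ \log\frac{q^2}{4(q-1)}-\varepsilon. \tag{6}$$

The overlaps $\|\Pi^1_x\Pi^2_y\|^2$ tend to $4(q-1)/q^2$ [10]. Inequality (6) is therefore the Maassen–Uffink relation (1) with conditioned entropies and no penalty for entanglement. Once a memory is present, that relation's constant is optimal.

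**Dependence on the dynamics:** Suppose that the probes share an invariant subspace. By maximally entangling $B$ with it, Bob predicts every outcome. Two probes with $q=2$ always share an invariant subspace of dimension at most two, by Jordan's lemma. Accordingly, $C_{2,2}=0$.

Now let $V$ and $W$ each measure $\sigma^z$ on $\log q$ qubits, and let $U$ be a Clifford unitary. The probes generate an algebra spanned by at most $q^2$ Pauli strings. Its irreducible subspaces have dimension at most $q$, so $\log q$ qubits of memory suffice. Yet random Clifford unitaries form a 2-design. For $q\ge4$, Ineq. (6) thus separates two ensembles that have the same average four-point OTOC.

**Many probes:** For any probes whatsoever, an eigenstate of $X_1$ has an entropy sum of at most $(L-1)\log q$. Equation (5) gives $C_{q,L}\ge(L-1)\log q-\log(\mathrm eL)$. The deficit from that universal ceiling is bounded independently of $q$, despite the memory.

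**No memory:** For $m=1$, filtering is trivial. The limiting set of outcome distributions is exactly

$$\sum_j\Big(\sum_x\sqrt{p^j_x}\Big)^2\ge(L-1)q. \tag{7}$$

For $q\ge3$, the complete graph's logarithmic Sobolev inequality [16] reads

$$\log q-H(p)\le\frac{q\log(q-1)}{q-2}\Big[1-\frac1q\Big(\sum_x\sqrt{p_x}\Big)^2\Big].$$

On the set (7), therefore, $\sum_jH(X_j)\ge L\log q-\frac q{q-2}\log(q-1)$. This bound equals $(L-1)\log q-o(1)$ as $q$ grows. Comparison with Eq. (5) shows how much a quantum memory helps. For two probes, the gain tends to exactly two bits, if $q\to\infty$ after $d\to\infty$.

## IV. Extension to general dynamics through higher-point quasiprobabilities

For two probes, we can dispense with randomness and with the bound on the Schmidt number. Define the dephasing maps $\mathcal P_j(Y):=\sum_x\Pi^j_xY\Pi^j_x$ and the depolarizing map $\mathcal E(Y):=\mathrm{Tr}(Y)\,\mathbb 1/d$. Each is an orthogonal projection for the Hilbert–Schmidt inner product. Set

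$$\kappa:=\|\mathcal P_1\mathcal P_2-\mathcal E\|\in[0,1].$$

This number is determined by the $K$-fold OTOC quasiprobabilities [1, 17], evaluated on the identity:

$$\tilde{\mathscr A}^{(K)}_{\mathbb 1}(v_1,w_1,\dots,v_K,w_K):=\mathrm{Tr}\big(\Pi^2_{w_K}\Pi^1_{v_K}\cdots\Pi^2_{w_1}\Pi^1_{v_1}\big).$$

Indeed, let $\mathcal T$ denote the restriction of $\mathcal P_1\mathcal P_2\mathcal P_1$ to traceless operators. It is positive semidefinite, with norm $\kappa^2$. The map $Y\mapsto MYM^\dagger$ has trace $|\mathrm{Tr}M|^2$, so

$$\kappa^{2K}\ \le\ \mathrm{Tr}\,\mathcal T^K=\sum_{v_1,\dots,w_K}\big|\tilde{\mathscr A}^{(K)}_{\mathbb 1}\big|^2-1\ \le\ d^2\kappa^{2K}. \tag{8}$$

An order $K\propto\log d$ thus fixes $\kappa$ to any constant relative accuracy.

We quantify the memory by the *recovery fidelity* $f:=2^{-H_{\min}(A|B)}/d$. It equals the largest squared fidelity with a rank-$d$ maximally entangled state that Bob can reach by acting on $B$ [15]. Schmidt number $m$ implies $f\le m/d$.

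**Theorem 3.** *For any two probes $V$ and $W(t)$, and for every state $\rho_{AB}$,*

$$H(V|B)+H(W(t)|B)\ \ge\ -2\log\Big[\kappa+(1-\kappa)\min\Big\{qf,\ \frac{1+f}2\Big\}\Big]. \tag{9}$$

**Theorem 4.** *Fix $q$ and $\varepsilon>0$, and let $\kappa_0:=2\sqrt{q-1}/q$. With high probability, $\kappa\le\kappa_0+\varepsilon$ in each of two cases:*

*(i) $U$ is Haar-random.*

*(ii) $U$ is a circuit of randomly placed, Haar-random nearest-neighbor gates on an $N$-qubit chain, with at least $P(N)$ gates. The polynomial $P$ depends only on $q$ and $\varepsilon$.*

In both cases, the bound in Ineq. (6) holds with high probability for memories of every size, provided that $f$ is below a small constant. For $q\ge3$, moreover, the entropy sum can tend to zero only if $f\to1$. To predict two such local observables almost perfectly, Bob must be able to recover the entire system.

Spectral bounds are known to tolerate quantum side information in extractor theory [18]. Theorem 4(i) is an analog, for dephasing maps, of results on random expanders [19].

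## V. Discussion

We have found the limiting uncertainty region of Haar-scrambled local observables. It is cut out by one max-entropy inequality, and it persists until the memory is comparable to the system. The quasiprobabilities of [1] control the two-probe bound, here through orders proportional to the system size.

Three questions remain open. First, Theorem 3 applies to every Hamiltonian, but we have not estimated $\kappa$ for any fixed spin chain. It would be useful to compare the time at which $\kappa$ falls with the scrambling time.

Second, our proof gives $\log(1/\gamma)=O(\varepsilon^{-2}\log\varepsilon^{-1})$, which we do not expect to be optimal. We have not determined the region when $m/d$ is a fixed constant.

Third, we do not know whether Theorem 1(i), or the lower bound in Theorem 2 for $L\ge3$, holds under the assumption that $f$ is small.

## Appendix A: Proof of Theorem 1

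### 1. The free model

Let $G=G_1*\cdots*G_L$ be a free product of countable groups, with identity $e$. Its elements are reduced words, whose letters are nonidentity elements of the factors. The left regular representation is $\lambda(g)|g'\rangle=|gg'\rangle$ on $\ell^2(G)$.

**Lemma 1.** *For each $j$, let $\{M^j_x\}$ be a positive-operator-valued measure in the span of $\lambda(G_j)$, with $\langle e|M^j_x|e\rangle=1/q$. Every state on $\ell^2(G)\otimes\mathbb C^m$ produces an assemblage in $\mathcal F_m$.*

*Proof.* Filtering yields another state on the same space, so it suffices to prove Ineq. (4). Let $\psi$ purify the state. Let $E_j$ project onto the words whose first letter lies in $G_j$. These projectors are mutually orthogonal.

Factor $\ell^2(G)$ as $\ell^2(G_j)$ tensored with the span of the words that do not begin in $G_j$. Then $M^j_x$ acts on the first factor, and $\mathbb 1-E_j=|e\rangle\langle e|\otimes\mathbb 1$. Measuring the normalized vector $(\mathbb 1-E_j)\psi$ therefore produces a state of the form $\frac{\mathbb 1}q\otimes\sigma_B$. Equation (3) and the monotonicity of the fidelity give

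$$2^{H_{\max}(X_j|B)}\ge q\,\big(1-\|E_j\psi\|^2\big).$$

This bound is trivial if that vector vanishes. Summing over $j$ proves the lemma. ∎

From now on, $G_j=\mathbb Z_q$, with generator $g_j$, unless stated otherwise. Let $P^j_x$ project onto the eigenvalue $\exp(2\pi ix/q)$ of $\lambda(g_j)$. On $\ell^2(G_j)$, it equals $|x\rangle\langle x|$ for a unit vector with $\langle e|x\rangle=q^{-1/2}$.

For Hermitian operators $b=(b^j_x)$ on $B$, define

$$\Omega(b):=\sum_{j,x}P^j_x\otimes b^j_x,\qquad \Omega_U(b):=\sum_{j,x}\Pi^j_x\otimes b^j_x,\qquad\langle b,\boldsymbol\rho\rangle:=\sum_{j,x}\mathrm{Tr}(b^j_x\rho^j_x).$$

Let $\Lambda(b)$ and $\Lambda_U(b)$ denote the tops of the two operators' spectra, and let $\|b\|:=\max_{j,x}\|b^j_x\|$. Both operators have norm at most $L\|b\|$.

**Lemma 2.** *$\mathcal F_m$ is the closure of the set of assemblages that the $P^j_x$ produce. Hence $\mathcal F_m$ is compact and convex, and $\max_{\mathcal F_m}\langle b,\cdot\rangle=\Lambda(b)$.*

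*Proof.* $\mathcal F_m$ is closed, so Lemma 1 gives one inclusion. For the other, we use hyperplane separation and absorb constants into the $b^1_x$. It suffices to show that $\langle b,\boldsymbol\rho\rangle\ge0$ whenever $\boldsymbol\rho\in\mathcal F_m$ and $\Omega=\Omega(b)$ is positive and invertible.

Regard $\Omega$ as a block matrix indexed by $G$. It commutes with right translations. It connects distinct words only if they differ by left multiplication by a letter. Its diagonal blocks equal $\bar b:=\sum_j\bar b_j$, where $\bar b_j:=\frac1q\sum_xb^j_x$.

Let $T_j$ denote the set of words whose last letter lies in $G_j$. This branch connects to the rest of $G$ only through $e$. Put

$$s_j:=\Omega_{e,T_j}(\Omega_{T_j,T_j})^{-1}\Omega_{T_j,e}.$$

The Schur complement of $\Omega$ onto $\{e\}$ is $z:=\bar b-\sum_js_j>0$.

The complement of $G_j$ is the disjoint union of the branches $T_ka$, for $k\ne j$ and $a\in G_j$. The branch $T_ka$ attaches only at $a$. The Schur complement of $\Omega$ onto $G_j$ is therefore

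$$D_j=\sum_x|x\rangle\langle x|\otimes\beta^j_x,\qquad\beta^j_x:=b^j_x-\bar b_j+z+s_j.$$

A Schur complement's quadratic form is the minimum of the original form over the eliminated coordinates. Hence $D_j\ge|e\rangle\langle e|\otimes z$. Evaluate this inequality on $\sum_x|x\rangle\otimes\psi_x$, where $\psi_x$ purifies $\rho^j_x$:

$$\sum_x\mathrm{Tr}(\beta^j_x\rho^j_x)\ge\frac1q\Big\|\sum_x\sqrt z\,\psi_x\Big\|^2.$$

Since $z$ is invertible, $\sqrt z\,\psi_x$ ranges over all purifications of $\sqrt z\rho^j_x\sqrt z$. We maximize using Eq. (3), sum over $j$, and apply Ineq. (4) with the filter $\sqrt z$:

$$\sum_{j,x}\mathrm{Tr}(\beta^j_x\rho^j_x)\ge(L-1)\mathrm{Tr}(z\rho_B).$$

Because $\sum_js_j=\bar b-z$, the left-hand side equals $\langle b,\boldsymbol\rho\rangle+(L-1)\mathrm{Tr}(z\rho_B)$. Thus $\langle b,\boldsymbol\rho\rangle\ge0$. ∎

The distance from $\boldsymbol\rho$ to a compact convex set $\mathcal C$ equals $\max_{\|b\|\le1}[\langle b,\boldsymbol\rho\rangle-\max_{\mathcal C}\langle b,\cdot\rangle]$. Also, $\max_{\mathcal S_m}\langle b,\cdot\rangle=\Lambda_U(b)$. Theorem 1 therefore reduces to two estimates. With high probability, for every $B$ and every $b$ with $\|b\|\le1$,

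$$\langle\psi|\Omega_U(b)|\psi\rangle\le\Lambda(b)+\varepsilon\quad\text{for all unit }\psi\text{ of Schmidt rank}\le\gamma d, \tag{A1}$$

$$\Lambda_U(b)\ge\Lambda(b)-\varepsilon. \tag{A2}$$

### 2. Proof of Ineq. (A1)

We use two published results.

**Strong convergence** [20, Theorem 1.5]: Fix $L$, a degree, and $\eta\in(0,1]$. Let $Y_1,\dots,Y_L$ be independent Haar unitaries of dimension $d$. Let $u_1,\dots,u_L$ be the generators of the free group in its regular representation. Then

$$\Pr\big[\|\mathsf P(Y,Y^\dagger)\|>(1+\eta)\|\mathsf P(u,u^\dagger)\|\big]\to0,$$

uniformly over noncommutative polynomials $\mathsf P$ of at most that degree whose matrix coefficients have dimension at most $d$.

**Concentration** [21, Theorem 5.17]: Let a real function of independent Haar unitaries be $\ell$-Lipschitz for the $\ell^2$ sum of Hilbert–Schmidt distances. It exceeds its mean by $\eta$ with probability at most $\exp[-(d-2)\eta^2/24\ell^2]$.

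**Step 1: Fixed coefficients.** We claim that, for every $\eta>0$ and all large $d$,

$$\mathbb E\,\Lambda_U(b)\le\Lambda(b)+\eta \tag{A3}$$

for every deterministic $b$ with $\|b\|\le1$ and $\dim B\le d$.

Divide the unit circle into $q$ consecutive equal arcs $I_x$. Let $\phi_x$ be a Fejér mean, of a fixed high order, of the indicator of $I_x$. The $\phi_x$ are nonnegative trigonometric polynomials. They sum to one, and each has mean $1/q$.

Let $\Pi_x$ project onto the $x$th block of $d/q$ consecutive basis vectors. Let $\Theta_j$ be the diagonal matrix of a Haar unitary's eigenvalues, ordered by phase. Let $R_j$ be Haar-random among block-diagonal unitaries. Take all these matrices independent of each other and of the $U_j$. Then the $Y_j:=U_j^\dagger R_j^\dagger\Theta_jR_jU_j$ are independent Haar unitaries, and

$$\mathbb E[\phi_x(Y_j)\mid U_1,\dots,U_L]=\sum_y\theta_{xy}\Pi^j_y,\qquad\theta_{xy}:=\frac qd\,\mathbb E\,\mathrm{Tr}[\Pi_y\phi_x(\Theta_j)].$$

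The eigenphases equidistribute, so $\theta_{xy}$ tends to the average of $\phi_x$ over $I_y$. This average is as close to $\delta_{xy}$ as we please, if the order is high enough.

Let $\Omega_Y:=\sum_{j,x}\phi_x(Y_j)\otimes b^j_x$, so that $0\le L+\Omega_Y\le2L$. Jensen's inequality gives

$$L+\mathbb E\,\Lambda_U(b)\le\mathbb E\|L+\Omega_Y\|+Lq\max_{x,y}|\theta_{xy}-\delta_{xy}|.$$

Lemma 1, with $G_j=\mathbb Z$, and Lemma 2 give $\|L+\sum_{j,x}\phi_x(u_j)\otimes b^j_x\|\le L+\Lambda(b)$. Strong convergence now yields Ineq. (A3).

**Step 2: Adapted coefficients and nearly flat states.** Fix $R\ge1$ and $\eta\in(0,1)$. For $\dim B=r$, let $Z_r(b)$ denote the maximum of $\langle\psi|\Omega_U(b)|\psi\rangle$ over unit vectors whose squared Schmidt coefficients are at most $R/r$.

Such vectors satisfy $\|(\Delta\otimes\mathbb 1)\psi\|\le\sqrt{R/r}\,\|\Delta\|_2$ for every operator $\Delta$. Hence $Z_r(b)$ is $2\sqrt{LR/r}$-Lipschitz in the unitaries. Since $Z_r\le\Lambda_U$, Ineq. (A3) and concentration give

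$$\Pr[Z_r(b)>\Lambda(b)+2\eta]\le\exp\Big[-\frac{(d-2)\,r\,\eta^2}{96LR}\Big].$$

The ball $\|b\|\le1$ has an $\eta$-net of size at most $(3/\eta)^{Lqr^2}$. Choose

$$\gamma:=\frac{\eta^2}{400\,L^2qR\ln(3/\eta)}.$$

For $r\le\gamma d$ and large $d$, the union bound over the net is at most $\exp(-dr\eta^2/400LR)$. The sum over $r\ge1$ tends to zero. Both $Z_r$ and $\Lambda$ are $L$-Lipschitz in $b$. With high probability, therefore,

$$Z_r(b)\le\Lambda(b)+(2L+2)\eta\quad\text{for all }r\le\gamma d\text{ and }\|b\|\le1. \tag{A4}$$

**Step 3: Arbitrary Schmidt coefficients.** We split the state by scales, a device familiar from spectral graph theory [22]. Fix an integer $n\ge2$, and use Step 2 with $R=n^n$.

Assign a squared Schmidt coefficient of $\psi$ to level $\ell$ if it lies in $(n^{-\ell-1},n^{-\ell}]$. Some residue class of levels modulo $n$ carries a weight of at most $1/n$. Deleting that class leaves a vector $\psi'$ with $\|\psi-\psi'\|\le n^{-1/2}$.

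The deleted levels divide the remaining ones into runs. Write $\psi'=\sum_k\psi_k$ accordingly, in order of decreasing coefficients. Within a run, the squared coefficients differ by a factor of at most $R$. Between runs, they differ by a factor of at least $n$.

Compressing $b$ to the Schmidt support of $\psi_k$ cannot raise $\Lambda(b)$. Inequality (A4) thus gives

$$\langle\psi_k|\Omega_U(b)|\psi_k\rangle\le\|\psi_k\|^2\,[\Lambda(b)+(2L+2)\eta].$$

To bound the cross terms, regard bipartite vectors as matrices, and let $\psi_{>k}:=\sum_{k'>k}\psi_{k'}$. Hölder's inequality for Schatten norms gives

$$|\langle\psi_k|\Pi^j_x\otimes b^j_x|\psi_{>k}\rangle|\le\|\psi_k\|_1\|\psi_{>k}\|_\infty\le n^{-1/2}\|\psi_k\|^2.$$

The cross terms total at most $2Lqn^{-1/2}$. Replacing $\psi$ with $\psi'$ costs at most $2Ln^{-1/2}$, and $\|\psi'\|^2\Lambda(b)\le\Lambda(b)+L/n$. Altogether,

$$\langle\psi|\Omega_U(b)|\psi\rangle\le\Lambda(b)+(2L+2)\eta+(2q+3)Ln^{-1/2}.$$

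Choosing $n$ large and $\eta$ small proves Ineq. (A1).

### 3. Proof of Ineq. (A2)

Let $\Lambda_n(b)$ denote the top eigenvalue of $\Omega(b)$ compressed to the words of length at most $n$. From any unit vector in $\ell^2(G)\otimes B$, delete a residue class of word lengths modulo $n$ that carries a weight of at most $1/n$.

The remaining words split into components that $\Omega(b)$ does not connect. The words of a component that lies between the lengths $\ell$ and $\ell+n$ share their last $\ell$ letters. Every component therefore lies in a right translate of the ball of radius $n$. Hence

$$\Lambda(b)\le\Lambda_n(b)+3Ln^{-1/2}.$$

Define a representation $g\mapsto\hat g$ of $G$ on $A$ by $\hat g_j:=\sum_x\exp(2\pi ix/q)\Pi^j_x$. Asymptotic freeness [10] gives $\mathrm{Tr}(\hat g)/d\to0$ in probability, for each $g\ne e$.

Let $\Phi$ be maximally entangled between $A$ and a copy of $A$. On the ball of radius $n+1$, define $J|g\rangle:=(\hat g\otimes\mathbb 1)\Phi$. Then $\|J^\dagger J-\mathbb 1\|\to0$ in probability. On vectors supported in the ball of radius $n$, $\Omega_U(b)J=J\Omega(b)$. Applying $J$ to the compression's top eigenvector gives $\Lambda_U(b)\ge\Lambda_n(b)-o(1)$, uniformly in $B$ and $b$. Inequality (A2) follows. ∎

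## Appendix B: Proof of Theorem 2

Let $\varphi(u):=H_{\rm bin}(u)+u\log(q-1)$, where $H_{\rm bin}$ is the binary entropy. The function $\varphi$ is concave, and it increases on $[0,1-1/q]$. Equation (5) can be rewritten as $C_{q,L}=L[\log q-\varphi(1/L)]$.

The conditional entropy has a modulus of continuity independent of $\dim B$ [23]. By Theorem 1, it suffices to show that the infimum of $\sum_jH(X_j|B)$ over $\bigcup_m\mathcal F_m$ equals $C_{q,L}$.

**Lower bound:** Put $u_j:=1-2^{H_{\max}(X_j|B)}/q$. Inequality (4) says that $\sum_ju_j\le1$.

Choose purifications $\psi_x$ on $BE$ that attain the maximum in Eq. (3), and form $\sum_x|x\rangle\otimes\psi_x$. Measuring the first register in the basis $\{|x\rangle\}$ produces $\rho_{X_jB}$. Let $Z$ denote the outcome of measuring it in the Fourier basis instead. Then $\Pr[Z=0]=1-u_j$, so $H(Z)\le\varphi(u_j)$.

The tripartite relation $H(X_j|B)+H(Z|E)\ge\log q$ [3] now gives $H(X_j|B)\ge\log q-\varphi(u_j)$. By concavity and monotonicity, $\sum_j\varphi(u_j)\le L\varphi(1/L)$.

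**Attainment:** Let $\mu$ be the probability distribution on words of length $|g|\le n$ with

$$\mu(g)\propto[(L-1)(q-1)]^{-|g|}.$$

Such radial profiles appear in the spectral theory of hypertrees [24]. There are $L(q-1)[(L-1)(q-1)]^{k-1}$ words of length $k\ge1$. The lengths $1,\dots,n$ are thus equally likely, and length $n$ has probability at most $1/n$.

Consider the state $\sum_g\sqrt{\mu(g)}\,|g\rangle|g\rangle_B$. Its assemblage $\rho^j_x=\sqrt\mu\,(P^j_x)^{\mathsf T}\sqrt\mu$ is a direct sum over the cosets $G_jg$. Each nonzero summand has rank one and trace $\mu(G_jg)/q$. Since $H(B)=H(\mu)$,

$$H(X_j|B)=\log q-H_\mu(g\mid G_jg).$$

Each coset consists of one shortest word and $q-1$ words that are one letter longer. Suppose that the shortest word has length less than $n$. Its conditional probability is then $1-1/L$, and the other words are equally likely. Such a coset has conditional entropy $\varphi(1/L)$.

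These cosets carry a probability of at least $1-1/n$. Hence $\sum_jH(X_j|B)\le C_{q,L}+(L\log q)/n$. We take $n$ large and let $m_0$ be the number of words of length at most $n$. ∎

## Appendix C: Proof of Theorem 3

Let $C$ purify $\rho_{AB}$, and write $\rho:=\rho_{AC}$. Extending $\mathcal P_j$ and $\mathcal E$ by the identity on $C$ leaves $\kappa$ unchanged. Put $\sigma_j:=\mathcal P_j(\rho)$, and let $D$ denote the relative entropy. Two standard dualities give [25, 15]

$$H(X_j|B)=H(\sigma_j)-H(\rho)=D(\rho\|\sigma_j),\qquad f=\max_{\omega_C}F\Big(\rho,\frac{\mathbb 1}d\otimes\omega_C\Big)^2.$$

By continuity, we may assume that $\rho$ has full rank. As in [4], the Gibbs variational principle and the Golden–Thompson inequality imply that

$$D(\rho\|\sigma)+D(\rho\|\sigma')\ge-2\log\mathrm{Tr}\big(\sqrt\sigma\sqrt{\sigma'}\big) \tag{C1}$$

for full-rank states $\sigma$ and $\sigma'$.

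The operators $\xi:=\sqrt\rho$ and $\xi_j:=\sqrt{\sigma_j}$ are Hilbert–Schmidt unit vectors, and $\mathcal P_j\xi_j=\xi_j$. Put $a:=\|\mathcal E\xi\|_2$ and $a_j:=\|\mathcal E\xi_j\|_2$.

**Bounds on $a$ and $a_j$:** For any state $\sigma$, normalizing $\mathcal E\sqrt\sigma$ yields $\sqrt\tau$, for a state $\tau$ of the form $\frac{\mathbb 1}d\otimes\omega_C$. Thus $\|\mathcal E\sqrt\sigma\|_2=\mathrm{Tr}(\sqrt\sigma\sqrt\tau)\le F(\sigma,\tau)$. In particular, $a^2\le f$.

Next, $\sigma_j=\frac1q\sum_{k\in\mathbb Z_q}\hat g_j^k\rho\,\hat g_j^{-k}$, and $\tau$ commutes with $\hat g_j$. The function $\mathrm{Tr}\sqrt{\,\cdot\,}$ is subadditive on positive operators. Therefore $F(\sigma_j,\tau)\le\sqrt q\,F(\rho,\tau)$, and $a_j^2\le qf$.

**First branch:** Split each $\xi_j$ into its components in the range and kernel of $\mathcal E$. Then

$$\mathrm{Tr}(\xi_1\xi_2)\le a_1a_2+\kappa\sqrt{(1-a_1^2)(1-a_2^2)}\le\kappa+(1-\kappa)a_1a_2\le\kappa+(1-\kappa)qf.$$

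Substituting into Ineq. (C1) gives the first branch of Ineq. (9).

**Second branch:** Inequality (C1), with $\sigma'=\rho$, gives $D(\rho\|\sigma_j)\ge-2\log\langle\xi,\xi_j\rangle\ge-\log\|\mathcal P_j\xi\|_2^2$. By the logarithm's concavity, the entropy sum is at least

$$-2\log\Big[\tfrac12\langle\xi,(\mathcal P_1+\mathcal P_2)\xi\rangle\Big].$$

On the kernel of $\mathcal E$, the sum $\mathcal P_1+\mathcal P_2$ has norm at most $1+\kappa$. The logarithm's argument is therefore at most

$$a^2+(1-a^2)\frac{1+\kappa}2\le\kappa+(1-\kappa)\frac{1+f}2.\qquad∎$$

## Appendix D: Proof of Theorem 4

We follow the polynomial method of Chen, Garza-Vargas, Tropp, and van Handel [26]. Here $G=\mathbb Z_q*\mathbb Z_q$, and the free projectors satisfy $\|P^1_0P^2_0\|=\kappa_0$, Kesten's spectral radius for the $q$-regular tree. Constants $C$ depend only on $q$.

**Leading moments:** Consider a walk on $G$ that starts at $e$ and multiplies on the right by uniform elements of $G_1$ and $G_2$, alternately. Let $\mu_K$ be its law after $2K$ steps. Since $\mathcal P_j$ averages over conjugations by $G_j$,

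$$\mathrm{Tr}\,\mathcal T^K=\sum_g\mu_K(g)\,|\mathrm{Tr}\,\hat g|^2-1. \tag{D1}$$

If $g\ne e$ has finite order, it is conjugate to a letter, and $\mathrm{Tr}\,\hat g=0$. Set $s(g):=0$ for all elements of finite order.

If $g$ has infinite order, let $s(g)$ count the cyclic rotations that fix its cyclically reduced word. The Weingarten expansion of $\mathbb E\,\mathrm{Tr}\,\hat g/d$ contains only even powers of $1/d$ [27] and has no constant term. Hence $\mathbb E\,\mathrm{Tr}\,\hat g\to0$. Second-order freeness [28] expresses the limiting variance of an alternating centered word's trace as a sum over its cyclic matchings with its adjoint. It gives $\mathbb E|\mathrm{Tr}\,\hat g|^2\to s(g)$.

For each polynomial $\chi$, therefore,

$$\mathbb E\,\mathrm{Tr}\,\chi(\mathcal T)=d^2\nu_0(\chi)+\nu_1(\chi)+o(1).$$

Here $\nu_0$ is the spectral measure of $P^1_0P^2_0P^1_0$ at $|e\rangle$, supported in $[0,\kappa_0^2]$. The linear functional $\nu_1$ has moments $\nu_1(y^K)=\sum_g\mu_K(g)[s(g)-1]$.

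**Growth of the correction:** We bound these moments by an argument of Friedman's [29, 26]. Let $K\ge2$, $\mu_K(g)>0$, and $s(g)>1$. Then $g=uw^ku^{-1}$, with $w$ cyclically reduced and $2\le k\le K$. Choose the shortest $u$ for which $uw$ is reduced as written. Each of $u$, $uw$, $uw^2$, and $uw^k$ agrees with a prefix of $g$, except perhaps in its last letter.

The walk visits the prefixes of $g$ in order. It thus splits into five segments whose increments are

$$u,\quad w,\quad w,\quad w^{k-2},\quad u^{-1},$$

up to one letter on either side of each. Elements of finite order admit the same splitting, with $w=e$ and $k=2$.

For fixed splitting times, the increments are independent. The law of an $\ell$-step increment has $\ell^2$ norm at most $\kappa_0^{\ell-1}$. Apply the Cauchy–Schwarz inequality to the sum over $u$ and to the sum over $w$, and bound the fourth factor by its supremum. The result is at most $C\kappa_0^{2K}$. There are $O(K^5)$ choices of the times and of $k$, and $|s(g)-1|\le K$. Hence

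$$|\nu_1(y^K)|\le CK^6\kappa_0^{2K}. \tag{D2}$$

**Quantitative expansion:** Let $\chi$ be a real polynomial of degree at most $n\ge1$, with $|\chi|\le1$ on $[0,1]$. Put $\Psi(1/d):=d^{-2}\,\mathbb E\,\mathrm{Tr}\,\chi(\mathcal T)$, which is bounded by one.

Apply the Weingarten formula [27] to Eq. (D1), for $K\le n$ and $d\ge2n$. Each term contains at most $4K$ traces of powers of a single probe's unitary, and each such trace equals $0$ or $d$. The Weingarten function is a linear combination of reciprocals of products of $2K$ factors $d+c$, with integers $|c|<2K$. Define

$$Q(x):=\prod_{c=1}^{2n}(1-c^2x^2)^{2n}.$$

Then $Q\Psi$ is a Laurent polynomial of degree at most $n':=12n^2$. It is bounded at the points $x=1/d$, so it is a polynomial.

Let $d_0:=2qn'^2$. On $[0,1/d_0]$, the Markov brothers' inequality bounds such a polynomial's derivative by $2n'^2d_0$ times the polynomial's supremum. Every point of this interval lies within $q/2d_0^2$ of a sample point $1/d$. It follows that $|Q\Psi|\le2$ on the whole interval.

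Also, $|Q|\ge1/2$ on the complex disk $|x|\le1/6n^2$. The Markov and Cauchy inequalities then give $|\Psi^{(i)}|\le Cn^{8i}$ on $[0,1/d_0]$, for $i\le3$. Taylor's theorem yields $|\nu_1(\chi)|\le Cn^{16}$ and

$$\big|\mathbb E\,\mathrm{Tr}\,\chi(\mathcal T)-d^2\nu_0(\chi)-\nu_1(\chi)\big|\le Cn^{24}/d \tag{D3}$$

for $d\ge d_0$. For $d<d_0$, the left-hand side is at most $2d_0^2+Cn^{16}$, so Ineq. (D3) still holds.

**Haar unitaries:** A smooth function's Chebyshev coefficients decay faster than any power. Hence $\nu_1$ extends to a compactly supported distribution, and the left-hand side of Ineq. (D3) is $O(1/d)$ for each smooth $\chi$.

A compactly supported distribution is supported within the radius $\limsup_K|\nu_1(y^K)|^{1/K}$ [26, Lemma 4.9]. By Ineq. (D2), this radius is at most $\kappa_0^2$.

Choose a smooth $\chi\ge0$ that vanishes near $[-\kappa_0^2,\kappa_0^2]$ and equals one above $(\kappa_0+\varepsilon)^2$. Then

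$$\Pr[\kappa>\kappa_0+\varepsilon]\le\mathbb E\,\mathrm{Tr}\,\chi(\mathcal T)=O(1/d).$$

This proves (i).

**Random circuits:** The number $\kappa$ is 2-Lipschitz in $U$. Concentration improves the last probability to $\exp(-c_\varepsilon d)$, for some $c_\varepsilon>0$. For $K=O(N)$ and large $N$, the Haar average of $\mathrm{Tr}\,\mathcal T^K$ is therefore at most $2d^2(\kappa_0+\varepsilon)^{2K}$.

By [30], $\mathrm{poly}(N,K)$ random gates bring $\mathbb E[U^{\otimes2K}\otimes\bar U^{\otimes2K}]$ within $d^{-4K}$ of its Haar value, in operator norm. Each $|\mathrm{Tr}\,\hat g|^2$ in Eq. (D1) has the form $\mathrm{Tr}[(U^\dagger)^{\otimes2K}YU^{\otimes2K}Y']$, for fixed unitaries $Y$ and $Y'$. Its mean thus changes by at most $d^{2K}d^{-4K}\le\kappa_0^{2K}$.

Inequality (8) and Markov's inequality now give, for the circuit,

$$\Pr[\kappa>\kappa_0+2\varepsilon]\le3d^2\Big(\frac{\kappa_0+\varepsilon}{\kappa_0+2\varepsilon}\Big)^{2K}.$$

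The right-hand side tends to zero if $K$ is a large enough multiple of $N$. Rescaling $\varepsilon$ proves (ii). ∎
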